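\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Dpsi}{D_{\mathrm{PSI}}}
\allowdisplaybreaks

\begin{document}

\title{The Capacity of Private Information Retrieval\\ with a Reusable Uncoded Cache}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user retrieves $T$ messages, one after another, from $N$ non-colluding databases that hold the same $K$ messages. No database may learn anything about the sequence of demands. The user has an uncoded cache of size $S$ messages, which is filled once at secret positions and is never rewritten. The usual way to make such a cache safe for reuse is to keep its identity private, which costs $(1-\frac SK)\sum_{k=1}^K N^{-(k-1)}$ per retrieval. We show that reuse does not require this. For all $N$, $K$ and $S$, with messages of unrestricted length and queries independent of the message contents, the optimal normalized download cost per retrieval converges, as $T\to\infty$, to
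\[
D^*=\sum_{k=1}^{K}\frac{(1-S/K)^k}{N^{k-1}}.
\]
In the achievable scheme, each database runs a coded caching delivery for a crowd of virtual users, and the deliveries are coupled so that their interference cancels. The converse covers nonlinear schemes, and is based on polymatroid weights and an induction on geometric means. The scheme uses messages of length doubly exponential in $T$. We also show that any fixed gain over the private-identity cost requires leaking $\Omega(T)$ bits about the cache positions, and hence messages of length $\Omega(T)$.
\end{abstract}

\section{Introduction}

We study private information retrieval (PIR) by a user who has a cache of limited size and uses it many times. In PIR, a user downloads one of $K$ messages from $N$ replicated databases without revealing to any single database which message it wants. A cache that is unknown to the databases can lower the download cost considerably, since the cached bits can mask the desired bits. However, queries that use the cache also disclose information about it, and this information may expose other demands. Filling a cache is itself expensive, so the benefit that matters is the one that survives repeated use. We determine this benefit exactly for a fixed uncoded cache and long messages.

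As an example, take $N=2$ databases, $K=3$ messages, and a cache of size $S=1$ message. Without the cache, the optimal cost is $\frac74$ downloaded bits per desired bit. A secret cache that is used only once lowers the cost to $\frac23$. If the identity of the cached content has to remain private, the cache can be used forever, but the best cost is $\frac76$. This is also the cost of a cache that is announced to the databases.

Which of these numbers should a user with many demands expect? One might guess $\frac76$, on the grounds that a secret which leaks at every use will eventually be gone. One might instead hope that a large enough secret keeps the cost at $\frac23$. For long messages, the answer is $\frac{26}{27}$. This cost can be sustained for any prescribed number of retrievals with perfect privacy of all demands, and no smaller cost can.

\textit{Related Work:} PIR was introduced in \cite{chor}. Sun and Jafar \cite{sunjafar} showed that its optimal normalized download cost is $1+\frac1N+\dots+\frac{1}{N^{K-1}}$. Tandon \cite{tandon} proved that a cache known to the databases multiplies this cost by $1-\frac SK$. Wei, Banawan and Ulukus \cite{wbu} obtained lower costs with an unknown uncoded cache. Their model has a single retrieval, and for repeated use they suggest a trusted mechanism that refreshes the cache after it is used.

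PIR with private side information (PSI) \cite{kadhe,chen} protects the identity of the cache jointly with the demand. Reuse is a standard motivation for this requirement, and \cite{rssi} calls side information \emph{reusable} precisely when its identity is protected. Our starting point is the work of Wei and Ulukus \cite{weiulukus}, who asked how a cache of size $S$ is best used under PSI. Among placements that store prefixes of secretly chosen messages, they found that the best one stores an equal prefix of every message. Its cost equals that of the public cache in \cite{tandon}.

Sequences of retrievals have been studied in other models. Reference \cite{online} treats scalar-linear schemes for one database, with earlier downloads retained as side information. In PIR with client preprocessing, the client holds coded hints which it consumes and renews, and order-wise tradeoffs between storage and communication are known \cite{isw,hpy}.

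Our scheme builds on decentralized coded caching \cite{man} and on the removal of redundant transmissions by Yu, Maddah-Ali and Avestimehr \cite{yma}. Hiding a user among virtual users is an idea from demand-private coded caching \cite{wancaire,kamath}, and the cyclic shift of demands that we use appears in \cite{kamath}. Gholami et al.\ \cite{gholami} are also motivated by repeated use, which they address by imposing cache privacy. They further construct two-database PIR schemes from coded caching. Coded caching and PIR are combined for several real users in \cite{mupir}.

\textit{In the present paper,} we require only that the demand sequence be private, and we allow any uncoded placement. We prove that the optimal cost for $T$ retrievals lies between $D^*-O(T^{-1/4})$ and $D^*=\sum_{k=1}^K(1-S/K)^k/N^{k-1}$. Under PSI, every term of the Sun--Jafar sum is discounted once by $1-\frac SK$. With a reusable cache, the $k$th term is discounted $k$ times.

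Two ingredients are new. The first is a coupling of the $N$ coded caching deliveries, in which the sums that one database sends only for virtual users cancel interference at all the other databases. The second is a converse that does not need privacy to hold conditionally on the cache. It uses Fujishige's lexicographically optimal base of a polymatroid \cite{fujishige} to spread the download from each database over the individual message bits.

\section{System Model}

There are $N\ge1$ non-colluding databases. Each stores the messages $W_1,\dots,W_K$, which consist of $L$ bits each. All $KL$ bits are independent and uniform. We write $[K]=\{1,\dots,K\}$ and index the bits by $\Omega=[K]\times[L]$. For $J\subseteq[K]$, let $\Omega_J=J\times[L]$, with $\Omega_k=\Omega_{\{k\}}$. For $X\subseteq\Omega$, let $W_X$ denote the bits at the positions in $X$.

The user has a private random variable $\FF$, which takes finitely many values and is independent of the messages. In the prefetching phase, the user selects a set $\HH\subseteq\Omega$ as a function of $\FF$, and stores $W_\HH$. The storage constraint is
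\begin{align}
|\HH|\le SL=rKL,\qquad r=\frac SK\in[0,1].
\end{align}
The databases know the scheme, but not the realization of $\FF$.

The retrieval phase has $T$ rounds, with demands $\bm\theta=(\theta_1,\dots,\theta_T)\in[K]^T$. Demands may repeat. In round $t$, the user learns $\theta_t$ and sends database $n$ a query $Q_{n,t}$, which is a function of $(\FF,\theta_{1:t})$. The database returns an answer $A_{n,t}$, which is an arbitrary function of $Q_{n,1:t}$ and the messages. The only message-dependent data that the user carries between rounds is $W_\HH$. The reliability constraint with tolerance $\delta\ge0$ is therefore
\begin{align}\label{reliability}
H\left(W_{\theta_t}\mid A_{1:N,t},W_\HH,\FF\right)\le\delta L\qquad\text{for every fixed $\bm\theta$ and every $t$}.
\end{align}
By Fano's inequality, this includes decoding with vanishing error probability.

Each database remembers all of its queries $Q_n=(Q_{n,1},\dots,Q_{n,T})$. The privacy constraint is that, for every $n$,
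\begin{align}\label{privacy}
\text{the distribution of }(Q_n,A_{n,1:T},W_{1:K})\text{ is the same for all }\bm\theta\in[K]^T.
\end{align}
Since the queries are independent of the messages, \eqref{privacy} holds if and only if the distribution of $Q_n$ does not depend on $\bm\theta$. We place no privacy constraint on $\HH$.

The download per retrieval is
\begin{align}\label{download}
D=\frac1T\sum_{t=1}^T\sum_{n=1}^N H(A_{n,t}\mid Q_{n,1:t}),
\end{align}
which does not depend on $\bm\theta$. Our scheme has answers of fixed length, so the results are the same if one counts transmitted bits instead. As in \cite{sunjafar,wbu}, we do not charge for uploads or for recording positions. Both can be made negligible in our scheme (Remark~\ref{rem_length}).

A cost $d$ is achievable for $T$ rounds if, for every $\delta>0$, there is a scheme with some message length $L$ that satisfies \eqref{reliability}, \eqref{privacy} and $D/L\le d$. We denote the infimum of these costs by $D_T^*$. The capacity with a reusable cache is the reciprocal of $\lim_{T\to\infty}D^*_T$.

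\section{Main Results and Discussions}

Our main theorem gives this limit for all parameters.

\begin{theorem}\label{thm1}
For PIR with a fixed uncoded cache of size $S=rK$, let
\begin{align}\label{main}
D^*=(1-r)+\frac{(1-r)^2}{N}+\frac{(1-r)^3}{N^2}+\dots+\frac{(1-r)^K}{N^{K-1}}.
\end{align}
There is a constant $\kappa$, depending only on $N$ and $K$, such that for every $T\ge1$,
\begin{align}
D^*-\kappa T^{-1/4}\le D_T^*\le D^*.
\end{align}
In particular, $D_T^*\to D^*$. For rational $r$ and every $T$, the cost $D^*$ is attained with zero error at a finite message length.
\end{theorem}

We prove the lower bound in Section~\ref{sec_conv} and the upper bound in Section~\ref{sec_ach}.

\begin{remark}
For $S=0$, \eqref{main} is the cost of classical PIR \cite{sunjafar}. For $N=1$ and $r>0$, it equals $\frac{1-r}{r}\left(1-(1-r)^K\right)$, which is the optimal peak rate of decentralized coded caching with $K$ files and at least $K$ users \cite{yma}. These two formulas are thus boundary cases of one capacity expression.
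\end{remark}

\begin{remark}
Reuse has a cost. For $r\ge\frac1{N+1}$, a single retrieval can be made at cost $1-r$ \cite{wbu}, which is only the first term of \eqref{main}.
\end{remark}

We next compare \eqref{main} with the best cost in \cite{weiulukus}, namely
\begin{align}
\Dpsi=(1-r)\left(1+\frac1N+\dots+\frac1{N^{K-1}}\right).
\end{align}
Let $\bm\theta$ be uniform on $[K]^T$ and independent of $\FF$ and the messages. Define the \emph{cache leakage} of a scheme as
\begin{align}
\Lambda=\max_n I(\bm\theta,\HH;Q_n)=\max_n I(\HH;Q_n\mid\bm\theta)\le H(\HH)\le KL,
\end{align}
where the second equality is due to \eqref{privacy}. Joint privacy of the demands and the cache positions, as in PSI, means that $\Lambda=0$.

\begin{theorem}\label{thm2}
Every scheme that satisfies \eqref{reliability} and \eqref{privacy} has
\begin{align}
\frac DL\ge \Dpsi-K\delta-(N+1)K^2\sqrt{\frac{K\Lambda}{T}}.
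\end{align}
\end{theorem}

The proof is in Section~\ref{sec_leak}. For fixed $N$ and $K$ and vanishing $\delta$, a fixed gain over $\Dpsi$ therefore needs $\Lambda=\Omega(T)$, and hence $L=\Omega(T)$. The order of limits matters: $\Dpsi$ cannot be beaten if $T$ grows with $L$ fixed, while $D^*$ is the answer if $L$ may grow first.

\begin{corollary}\label{cor1}
For $K\ge2$ and $0<S<K$, we have $D^*<\Dpsi$. For $N=1$, the ratio $\Dpsi/D^*$ is at least $S$. For fixed $r\in(0,1)$ and $K\to\infty$,
\begin{align}
D^*\to\frac{N(1-r)}{N-1+r},\qquad\text{and}\qquad \frac{\Dpsi}{D^*}\to1+\frac{r}{N-1}\quad\text{if }N\ge2.
\end{align}
\end{corollary}

\begin{Proof}
The strict inequality follows by comparing the two sums term by term. For $N=1$, we have $\Dpsi=K(1-r)$ and $D^*\le\frac{1-r}{r}$. The limits follow by summing the geometric series.
\end{Proof}

\begin{corollary}\label{cor2}
For rational $r$ and $T\to\infty$, caching a uniformly random $r$-fraction of each message is optimal among fixed uncoded placements. The prefix placements of \cite{weiulukus} cannot go below $\Dpsi$ in this limit, even if their identities need not be private.
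\end{corollary}

\begin{Proof}
The scheme of Section~\ref{sec_ach} uses the stated random placement. A prefix placement assigns fixed prefix lengths to the messages in a secret order, so $\Lambda\le H(\HH)\le\log_2 K!$. The second claim then follows from Theorem~\ref{thm2}.
\end{Proof}

Reusability also removes the need for a trusted source of cache content.

\begin{corollary}\label{cor3}
Suppose that the user starts with an empty cache and may refill it from the databases, with refills counted as download. For every $\epsilon>0$, there is a message length at which an infinite demand sequence can be served with perfect privacy and long-run normalized cost at most $D^*+\epsilon$.
\end{corollary}

\begin{Proof}
Before every block of $T$ rounds, the user downloads all messages from one database, draws a fresh $\FF$, and keeps only $W_\HH$. It then runs the scheme of Section~\ref{sec_ach}. The refill queries are constant and the blocks use independent randomness, so privacy is preserved. The refills add $K/T$ to the cost, and $T$ can be taken arbitrarily large.
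\end{Proof}

\section{Converse Proof}\label{sec_conv}

The inductions in \cite{tandon,weiulukus} condition on the cache and then use privacy to change the demand. We cannot do this, since a query may reveal the demand to someone who knows $\HH$. Instead, we assign weights to the message bits using only the queries of one database. By privacy, these weights have nearly the same average over the rounds with any given demand. We then compare the averages with the set $\HH$, which is the same in all rounds.

Throughout this section, $r<1$, since the case $r=1$ is trivial. The demands are uniform on $[K]^T$ and independent of $\FF$ and the messages. By \eqref{privacy}, each $Q_n$ is independent of $\bm\theta$.

\subsection{Weights on the Message Bits}

Fix a realization of $(\FF,\bm\theta)$, so that the queries and $\HH$ are fixed and entropies are taken over the messages only. The symbol $\E$ will denote expectation over this realization. Let $U=\Omega\setminus\HH$, $U_J=U\cap\Omega_J$ and $U_k=U\cap\Omega_k$. For $X\subseteq\Omega$, define
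\begin{align}
f_{n,t}(X)=H(A_{n,t}\mid W_{\Omega\setminus X}),\qquad g_t(X)=H(A_{1:N,t}\mid W_{\Omega\setminus X}),
\end{align}
and let $e_t=H(W_{\theta_t}\mid A_{1:N,t},W_\HH)$. The function $f_{n,t}$ is determined by $Q_n$. From \eqref{reliability} and \eqref{download},
\begin{align}\label{Df}
\E[e_t]\le\delta L,\qquad D=\E\bigg[\frac1T\sum_{t,n}f_{n,t}(\Omega)\bigg].
\end{align}

For a set function $f$ and disjoint sets $X,Y$, write $f(Y|X)=f(X\cup Y)-f(X)$. Since the message bits are independent and uniform,
\begin{align}\label{marginal}
f_{n,t}(Y|X)=I\left(A_{n,t};W_Y\mid W_{\Omega\setminus(X\cup Y)}\right)=|Y|-H\left(W_Y\mid A_{n,t},W_{\Omega\setminus(X\cup Y)}\right).
\end{align}
This quantity lies in $[0,|Y|]$ and is nonincreasing in $X$. Also $f_{n,t}(\emptyset)=0$. Hence $f_{n,t}$ is a polymatroid rank function, i.e., it is normalized, monotone and submodular. Identity \eqref{marginal} holds for $g_t$ with $A_{1:N,t}$ in place of $A_{n,t}$, and we obtain
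\begin{align}
g_t(X)&\le\sum_n f_{n,t}(X),\label{p1}\\
g_t(Y|X)&\ge f_{n,t}(Y|X)\quad\text{for every }n,\label{p2}\\
g_t(Y|X)&\ge|Y|-e_t\quad\text{if }Y\subseteq U_{\theta_t}\text{ and }X\subseteq U\setminus Y.\label{p3}
\end{align}
Here \eqref{p1} is subadditivity of entropy, and \eqref{p2} holds because conditioning reduces entropy. Inequality \eqref{p3} holds because $\Omega\setminus(X\cup Y)$ contains $\HH$.

For a vector $\mu$ indexed by positions, write $\mu(X)=\sum_{\ell\in X}\mu(\ell)$. The next lemma is Fujishige's lexicographically optimal base \cite{fujishige}, applied to an average of polymatroids. We include a proof of the form we need.

\begin{lemma}[Balanced weights]\label{lem_weights}
Let $f_1,\dots,f_T$ be polymatroid rank functions on a finite set $E$, with $f_t(\{\ell\})\le1$ for all $t$ and $\ell$. There are vectors $\mu_1,\dots,\mu_T\in[0,1]^E$, with average $\mu=\frac1T\sum_t\mu_t$, such that $\mu_t(X)\le f_t(X)$ for all $t$ and all $X\subseteq E$. Moreover, equality holds for all $t$ whenever $X=\{\ell:\mu(\ell)\le\lambda\}$ for some real $\lambda$.
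\end{lemma}

\begin{Proof}
Among all nonnegative vectors that satisfy the inequalities, choose $\mu_1,\dots,\mu_T$ to maximize $\sum_\ell\log(1+\mu(\ell))$. A maximizer exists by compactness. Fix $t$, and call $X$ tight if $\mu_t(X)=f_t(X)$. By submodularity, unions and intersections of tight sets are tight. Every $\ell$ belongs to a tight set, since otherwise $\mu_t(\ell)$ could be increased. Let $X_\ell$ be the smallest tight set that contains $\ell$.

Suppose that some $\ell'\in X_\ell$ has $\mu(\ell')>\mu(\ell)$. Then $\mu_t(\ell')>0$, since otherwise $X_\ell\setminus\{\ell'\}$ would be tight by monotonicity. Move a small amount of weight in $\mu_t$ from $\ell'$ to $\ell$. This is feasible, because every tight set that contains $\ell$ also contains $\ell'$. It increases the objective, which is a contradiction. Hence $\mu(\ell')\le\mu(\ell)$ for all $\ell'\in X_\ell$. The set $\{\ell:\mu(\ell)\le\lambda\}$ is therefore the union of the sets $X_\ell$ over its elements, and it is tight.
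\end{Proof}

For every $n$ and every nonempty $J\subseteq[K]$, apply Lemma~\ref{lem_weights} to the restrictions of $f_{n,1},\dots,f_{n,T}$ to subsets of $\Omega_J$. Denote the resulting vectors by $\mu^J_{n,t}$ and their average by $\mu_n^J$. We choose them by a fixed rule, so that they are functions of $Q_n$ alone. For $\ell\in\Omega_J$, define
\begin{align}
\nu^J(\ell)=\max_n\mu_n^J(\ell),
\end{align}
and let $n^J(\ell)$ be the smallest index $n$ that attains this maximum.

The following lemma bounds the joint entropy of the answers from below. It allows a different database to be charged for each bit.

\begin{lemma}[Interference lower bound]\label{lem_interference}
For every $t$, every nonempty $J$ and every $X\subseteq\Omega_J$,
\begin{align}
g_t(X)\ge\sum_{\ell\in X}\mu^J_{n^J(\ell),t}(\ell).
\end{align}
\end{lemma}

\begin{Proof}
Partition $X$ into groups according to the pair $(\nu^J(\ell),n^J(\ell))$. Order the groups by increasing first coordinate, and break ties by decreasing second coordinate. Let $Y$ be the group with pair $(\lambda,n)$, and let $P$ be the union of the earlier groups. Put $B=\{\ell\in\Omega_J:\mu_n^J(\ell)<\lambda\}$.

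A position $\ell\in P$ has either $\nu^J(\ell)<\lambda$, or $\nu^J(\ell)=\lambda$ and $n^J(\ell)>n$. In both cases $\mu_n^J(\ell)<\lambda$, so $P\subseteq B$. The set $B$ is disjoint from $Y$. Since $\Omega_J$ is finite, $B$ is one of the sets on which Lemma~\ref{lem_weights} gives equality. Using \eqref{p2}, submodularity and Lemma~\ref{lem_weights}, in this order,
\begin{align}
g_t(Y|P)\ge f_{n,t}(Y|P)\ge f_{n,t}(Y|B)\ge\mu^J_{n,t}(Y\cup B)-\mu^J_{n,t}(B)=\mu^J_{n,t}(Y).
\end{align}
When we sum over the groups, the left side telescopes to $g_t(X)$.
\end{Proof}

\subsection{The Effect of Privacy over Many Rounds}

For $k\in[K]$, let
\begin{align}
p_k=\frac KT\,|\{t:\theta_t=k\}|,\qquad \hat\mu_n^{J,k}=\frac KT\sum_{t:\,\theta_t=k}\mu^J_{n,t}.
\end{align}
We collect all error terms in
\begin{align}
\Delta=\frac1L\sum_{n}\sum_{J\ne\emptyset}\sum_{k\in[K]}\big\|\hat\mu_n^{J,k}-\mu_n^J\big\|_1+\sum_{k\in[K]}|p_k-1|+\frac{K}{TL}\sum_t e_t.
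\end{align}
Conditioned on $Q_n$, the vectors $\mu^J_{n,t}$ are fixed, while the demands remain independent and uniform. Therefore
\begin{align}
\hat\mu_n^{J,k}(\ell)-\mu_n^J(\ell)=\frac1T\sum_t\left(K\,\mathbf 1\{\theta_t=k\}-1\right)\mu^J_{n,t}(\ell)
\end{align}
has mean zero and variance at most $K/T$. The same is true of $p_k-1$. It follows that
\begin{align}\label{EDelta}
\E[\Delta]\le\left(N2^KK^2+K\right)\sqrt{K/T}+K\delta.
\end{align}
This is the only use of privacy in the converse of Theorem~\ref{thm1}. The next two lemmas hold for every realization of $(\FF,\bm\theta)$.

Let $k(\ell)$ be the index of the message that contains position $\ell$. For $\ell\in\Omega_J$, define
\begin{align}\label{wdef}
w^J(\ell)=1+\sum_{k\in J\setminus\{k(\ell)\}}\nu^{J\setminus\{k\}}(\ell).
\end{align}

\begin{lemma}[Level set inequality]\label{lem_level}
For every $J$ with $|J|=j\ge1$ and every $\lambda\ge0$,
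\begin{align}\label{level}
\sum_{\ell\in U_J:\ \nu^J(\ell)\le\lambda}w^J(\ell)\ \le\ j\sum_{n=1}^N\ \sum_{\ell\in\Omega_J:\ \mu_n^J(\ell)\le\lambda}\mu_n^J(\ell)+j\Delta L.
\end{align}
\end{lemma}

\begin{Proof}
Let $X=\{\ell\in U_J:\nu^J(\ell)\le\lambda\}$ and $X_n=\{\ell\in\Omega_J:\mu_n^J(\ell)\le\lambda\}$. Then $X\subseteq X_n$ for every $n$. Fix $k\in J$, and put $J'=J\setminus\{k\}$, $Y=X\cap\Omega_k$ and $X'=X\setminus Y$. In every round $t$ with $\theta_t=k$,
\begin{align}
\sum_n\mu^J_{n,t}(X_n)&=\sum_n f_{n,t}(X_n)\label{l1}\\
&\ge g_t(X)=g_t(Y|X')+g_t(X')\label{l2}\\
&\ge|Y|-e_t+\sum_{\ell\in X'}\mu^{J'}_{n^{J'}(\ell),t}(\ell),\label{l3}
\end{align}
where \eqref{l1} is the equality case of Lemma~\ref{lem_weights}, \eqref{l2} uses monotonicity and \eqref{p1}, and \eqref{l3} uses \eqref{p3} and Lemma~\ref{lem_interference}. If $J'$ is empty, then so is $X'$, and the last sum is zero.

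The sets $X_n,Y,X'$ and the indices $n^{J'}(\ell)$ do not depend on $t$. Summing over the rounds with $\theta_t=k$ and multiplying by $K/T$ gives
\begin{align}
\sum_n\hat\mu_n^{J,k}(X_n)\ge p_k|Y|-\frac KT\sum_te_t+\sum_{\ell\in X'}\hat\mu^{J',k}_{n^{J'}(\ell)}(\ell).
\end{align}
Now replace each $\hat\mu$ by the corresponding $\mu$, and replace $p_k$ by $1$. Since $|Y|\le L$, the definition of $\Delta$ yields
\begin{align}
\sum_n\mu_n^J(X_n)+\Delta L\ge|X\cap\Omega_k|+\sum_{\ell\in X\setminus\Omega_k}\nu^{J\setminus\{k\}}(\ell).
\end{align}
Summing over $k\in J$ proves \eqref{level}.
\end{Proof}

\subsection{Induction on Geometric Means}

Fix $\epsilon\in(0,1/K]$. For $j\in[K]$, let $\mathcal P_j=\{(J,\ell):|J|=j,\ \ell\in U_J\}$. By the storage constraint,
\begin{align}\label{count}
|\mathcal P_j|=\binom{K-1}{j-1}|U|\ge(1-r)\,jL\binom Kj>0.
\end{align}
Let $\Gamma_j$ be the geometric mean of $w^J(\ell)$ over $\mathcal P_j$, and let $\Phi_j$ be the geometric mean of $\nu^J(\ell)+\epsilon$ over $\mathcal P_j$. Note that $\Gamma_1=1$. Finally, put
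\begin{align}
\beta=\frac{1-r}{N},\qquad\gamma=\frac{1-r}{N+\Delta/\epsilon}.
\end{align}

\begin{lemma}[Geometric induction lemma]\label{lem_induction}
For $1\le j\le K-1$,
\begin{align}
\Gamma_{j+1}\ge1-K\epsilon+\gamma\,\Gamma_j.
\end{align}
\end{lemma}

\begin{Proof}
Multiply \eqref{level} by $(\lambda+\epsilon)^{-2}$ and integrate over $\lambda\ge0$. Since $\int_x^\infty(\lambda+\epsilon)^{-2}d\lambda=\frac1{x+\epsilon}$, we get
\begin{align}
\sum_{\ell\in U_J}\frac{w^J(\ell)}{\nu^J(\ell)+\epsilon}\le j\sum_n\sum_{\ell\in\Omega_J}\frac{\mu_n^J(\ell)}{\mu_n^J(\ell)+\epsilon}+\frac{j\Delta L}{\epsilon}\le j^2L\left(N+\frac\Delta\epsilon\right).
\end{align}
Sum this over all $J$ of size $j$ and use \eqref{count}. The arithmetic mean of $w^J(\ell)/(\nu^J(\ell)+\epsilon)$ over $\mathcal P_j$ is then at most $j/\gamma$. Its geometric mean is $\Gamma_j/\Phi_j$, so
\begin{align}\label{step1}
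j\,\Phi_j\ge\gamma\,\Gamma_j.
\end{align}

Next, let $\alpha=1-j\epsilon>0$. For $(J,\ell)\in\mathcal P_{j+1}$, definition \eqref{wdef} reads
\begin{align}
w^J(\ell)=\alpha+\sum_{k\in J\setminus\{k(\ell)\}}\left(\nu^{J\setminus\{k\}}(\ell)+\epsilon\right),
\end{align}
where the sum has $j$ terms. Apply concavity of the logarithm with one weight equal to $\alpha/(\alpha+j\Phi_j)$ and $j$ weights equal to $\Phi_j/(\alpha+j\Phi_j)$. This gives
\begin{align}\label{jensen}
\log\frac{w^J(\ell)}{\alpha+j\Phi_j}\ge\frac{\Phi_j}{\alpha+j\Phi_j}\sum_{k\in J\setminus\{k(\ell)\}}\log\frac{\nu^{J\setminus\{k\}}(\ell)+\epsilon}{\Phi_j}.
\end{align}
When \eqref{jensen} is summed over $\mathcal P_{j+1}$, each element of $\mathcal P_j$ occurs exactly $K-j$ times on the right side. By the definition of $\Phi_j$, the right side sums to zero. Hence $\Gamma_{j+1}\ge\alpha+j\Phi_j$, and \eqref{step1} completes the proof.
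\end{Proof}

Iterating Lemma~\ref{lem_induction} from $\Gamma_1=1$ gives $\Gamma_K\ge(1-K\epsilon)\sum_{i=0}^{K-1}\gamma^i$. We have $0\le\gamma\le\beta\le1$ and $\beta-\gamma\le\Delta/\epsilon$, so $\beta^i-\gamma^i\le K\Delta/\epsilon$ for $i<K$. Therefore
\begin{align}\label{GammaK}
\Gamma_K\ge\sum_{i=0}^{K-1}\beta^i-K^2\epsilon-\frac{K^2\Delta}{\epsilon}.
\end{align}
We apply \eqref{level} once more, with $J=[K]$ and $\lambda=1$, so that the level conditions hold for all positions. Since $\mu^{[K]}_{n,t}(\Omega)=f_{n,t}(\Omega)$ by Lemma~\ref{lem_weights},
\begin{align}\label{last}
\frac1{TL}\sum_{t,n}f_{n,t}(\Omega)+\Delta\ge\frac1{KL}\sum_{\ell\in U}w^{[K]}(\ell)\ge(1-r)\Gamma_K,
\end{align}
where the last step uses $|U|\ge(1-r)KL$ and the inequality of arithmetic and geometric means. Note that $(1-r)\sum_{i=0}^{K-1}\beta^i=D^*$. Combining \eqref{GammaK} and \eqref{last}, taking expectations and using \eqref{Df}, we obtain
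\begin{align}
\frac DL\ge D^*-K^2\epsilon-\left(1+\frac{K^2}{\epsilon}\right)\E[\Delta].
\end{align}
Choose $\epsilon=T^{-1/4}/K$, insert \eqref{EDelta}, and let $\delta\to0$. This proves the lower bound in Theorem~\ref{thm1}.

\begin{remark}
The proof does not use causality, or the independence of $\HH$ and $\bm\theta$. The bound holds even if the user knows all $T$ demands before it fills the cache.
\end{remark}

\subsection{Proof of Theorem~\ref{thm2}}\label{sec_leak}

Here we run the induction of \cite{sunjafar,tandon} with an error term. Let $\tau$ be uniform on $[T]$ and independent of everything else, and let $R_n=(\tau,Q_n,\HH)$. The demands are mutually independent and independent of $\HH$, so
\begin{align}
I(\theta_\tau;R_n)=\frac1T\sum_tI(\theta_t;Q_n,\HH)\le\frac1TI(\bm\theta;Q_n\mid\HH)\le\frac\Lambda T.
\end{align}
For each $k$, the divergence of the law of $R_n$ given $\theta_\tau=k$ from the law of $R_n$ is thus at most $K\Lambda/T$. By Pinsker's inequality, their total variation distance is at most $\eta=\sqrt{K\Lambda/T}$. The quantity $f_{n,\tau}(U_J)$ is a function of $R_n$ with values in $[0,KL]$. Conditioning on $\theta_\tau=k$ therefore changes its expectation by at most $KL\eta$.

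If $\theta_t=k\in J$, then \eqref{p1}, \eqref{p3} and \eqref{p2} give
\begin{align}
\sum_nf_{n,t}(U_J)\ge|U_k|-e_t+g_t(U_{J\setminus\{k\}})\ge|U_k|-e_t+\frac1N\sum_nf_{n,t}(U_{J\setminus\{k\}}).
\end{align}
Let $h_J=\sum_n\E[f_{n,\tau}(U_J)]$, where the expectation now includes $\tau$. Setting $t=\tau$ and taking expectations conditioned on $\theta_\tau=k$, we find
\begin{align}
h_J\ge\E|U_k|+\frac1Nh_{J\setminus\{k\}}-\delta L-(N+1)KL\eta.
\end{align}
Start from $D\ge h_{[K]}$, remove the $K$ messages one at a time, and average over all orders of removal. Since $\frac1K\sum_k\E|U_k|\ge(1-r)L$, the result is $D\ge L\Dpsi-K\delta L-(N+1)K^2L\eta$, as claimed.

\section{Achievability Proof}\label{sec_ach}

The user presents each database with a crowd of $K^T$ virtual users, whose demands run through all possible sequences, and secretly plays one of them. The database performs the coded caching delivery of \cite{man,yma} as if every virtual user lacked only a fraction $\beta=\frac{1-r}N$ of each message. The real user has cached only a fraction $r$. It makes up the difference with the answers of the other $N-1$ databases. The download does not grow with the crowd, which is why the cost does not depend on $T$. All sums of bits below are over the binary field.

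\subsection{Motivating Examples}

\subsubsection{$N=2$ Databases, $K=2$ Messages, $r=\frac13$, and One Retrieval}

Let $L=9$. After independent secret permutations, write the two messages as $(x_1,\dots,x_9)$ and $(y_1,\dots,y_9)$. The user caches the bits with indices $1,4,5$ of each. To retrieve the first message, it downloads the following bits.
\begin{center}
\begin{tabular}{c|c}
Database 1 & Database 2\\\hline
$x_2,\quad y_2$ & $x_3,\quad y_3$\\
$x_6+y_1$ & $x_8+y_1$\\
$x_7+y_3$ & $x_9+y_2$
\end{tabular}
\end{center}
It cancels $y_1$ with the cache, and cancels $y_2$ and $y_3$ with the first row. To retrieve the second message, it exchanges the letters $x$ and $y$. The cost is $\frac89=D^*$, while $\Dpsi=1$.

To database 1, this is a coded caching delivery for two users. One of them knows the bits with indices $1,3$ and wants $x$. The other knows the bits with indices $6,7$ and wants $y$. The database cannot tell which one is real. However, if the same two users appear in a second round, it sees whether their demands have changed, and so learns whether $\theta_1=\theta_2$.

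\subsubsection{The Same Parameters and Two Retrievals}

We now take four virtual users, one for each pair of demands, and $L=81$. Each database sees every message split into subfiles indexed by sets of virtual users, where a set of size $s$ has $2^s$ bits. The coded caching sum for a set of $s$ users has $2^{s-1}$ bits, so all the sums together have $4+12+16+8=40$ bits. Pick two users with different demands. The sums for the sets that contain neither of them have $1+1+2=4$ bits, and these are redundant by Lemma~\ref{lem_yma} below. Each database thus sends $36$ bits per round, and the cost is again $\frac{72}{81}=\frac89$. Every pair of demands is now explained by exactly one virtual user.

\subsection{General Achievable Scheme}

The case $r=1$ needs no download. An irrational $r$ is handled by using smaller rational values and the continuity of \eqref{main}. So let $r<1$ be rational. Choose integers $a\ge0$ and $b\ge1$ such that, with $m=a+Nb$,
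\begin{align}
r=\frac am,\qquad\beta=\frac bm.
\end{align}
Put $c=m-b=a+(N-1)b$, with the convention $0^0=1$. Identify $[K]$ with $\mathbb Z_K$. The set of virtual users is $\V=\mathbb Z_K^T$, its size is $V=K^T$, and the message length is $L=m^V$.

\textit{Prefetching.} The user draws $v^*\in\V$ uniformly, and puts $\V'=\V\setminus\{v^*\}$. It applies an independent uniform permutation to the positions of each message. It then cuts the permuted message $k$ into blocks. For every $\G\subseteq\V'$, there are
\begin{itemize}
\item one block $Z_{k,\G}$ of length $a\,c^{|\G|}b^{V-1-|\G|}$, and
\item $N$ blocks $B^1_{k,\G},\dots,B^N_{k,\G}$, each of length $c^{|\G|}b^{V-|\G|}$.
\end{itemize}
These lengths add up to $(a+Nb)(c+b)^{V-1}=L$. The user caches all the blocks $Z_{k,\G}$. They form a uniformly random set of $am^{V-1}=rL$ bits of each message.

\textit{Layouts.} For database $n$, define subfiles $W^n_{k,\G}$ for all $\G\subseteq\V$ by
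\begin{align}\label{layout}
W^n_{k,\G}=B^n_{k,\G},\qquad W^n_{k,\G\cup\{v^*\}}=\left(Z_{k,\G},\ \big(B^{n'}_{k,\G}\big)_{n'\ne n}\right),\qquad\G\subseteq\V',
\end{align}
where the blocks are concatenated in increasing order of $n'$. For each $n$, these subfiles partition message $k$. For every $\G\subseteq\V$, whether or not it contains $v^*$,
\begin{align}\label{length}
W^n_{k,\G}\text{ has length }c^{|\G|}b^{V-|\G|}.
\end{align}
The layout $\Pi_n$ lists, in order, the original bit positions of every subfile $W^n_{k,\G}$. It does not show the block boundaries inside a subfile. The user includes $\Pi_n$ in its first query to database $n$.

\textit{Retrieval.} In round $t$, the user sends $q_t=\theta_t-v_t^*\in\mathbb Z_K$ to every database. This assigns the demand $d(v)=v_t+q_t$ to each virtual user $v$. In particular, $d(v^*)=\theta_t$. For nonempty $\G\subseteq\V$, define
\begin{align}
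Y^n_\G=\sum_{v\in\G}W^n_{d(v),\,\G\setminus\{v\}}.
\end{align}
The summands have equal length by \eqref{length}. Let $\mathcal L\subseteq\V$ consist of the $K$ constant vectors, which we call leaders. In every round, the leaders demand $K$ different messages. Database $n$ returns $Y^n_\G$ for all $\G$ that contain a leader.

The remaining sums are redundant. This is due to \cite{yma}, and we repeat the short proof.

\begin{lemma}[Redundant sums \cite{yma}]\label{lem_yma}
The answer of database $n$ determines $Y^n_\G$ for every nonempty $\G\subseteq\V$.
\end{lemma}

\begin{Proof}
Suppose that $\G$ contains no leader, and let $\mathcal B=\G\cup\mathcal L$. Let $\mathcal R$ range over the subsets of $\mathcal B$ that contain exactly one user with each of the $K$ demands. Then
\begin{align}
\sum_{\mathcal R}Y^n_{\mathcal B\setminus\mathcal R}=\sum_{\mathcal R}\ \sum_{v\in\mathcal B\setminus\mathcal R}W^n_{d(v),\,\mathcal B\setminus(\mathcal R\cup\{v\})}=0,
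\end{align}
because exchanging $v$ with the member of $\mathcal R$ that has the same demand pairs off equal terms. The choice $\mathcal R=\mathcal L$ contributes $Y^n_\G$. For every other choice, $\mathcal B\setminus\mathcal R$ contains a leader, so its sum is part of the answer.
\end{Proof}

\textit{Reliability.} The user needs $B^n_{\theta_t,\G}$ for all $n$ and all $\G\subseteq\V'$. By Lemma~\ref{lem_yma}, it knows all the sums of all the databases. For $\G=\emptyset$, we have $Y^n_{\{v^*\}}=B^n_{\theta_t,\emptyset}$. For nonempty $\G\subseteq\V'$, \eqref{layout} gives
\begin{align}
Y^n_{\G\cup\{v^*\}}&=B^n_{\theta_t,\G}+\sum_{v\in\G}\left(Z_{d(v),\G\setminus\{v\}},\ \big(B^{n'}_{d(v),\G\setminus\{v\}}\big)_{n'\ne n}\right)\\
&=B^n_{\theta_t,\G}+\bigg(\sum_{v\in\G}Z_{d(v),\G\setminus\{v\}},\ \big(Y^{n'}_\G\big)_{n'\ne n}\bigg).
\end{align}
The first part of the interference is computed from the cache, and the other parts are sums supplied by the other databases. The user thus recovers $B^n_{\theta_t,\G}$. Together with the cached blocks, this is all of $W_{\theta_t}$, with zero error.

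\textit{Privacy.} The queries to database $n$ are $(\Pi_n,q_1,\dots,q_T)$. There are $L!$ ways to arrange the positions of one message into ordered subfiles with the lengths \eqref{length}. For each fixed $v^*$, rule \eqref{layout} is a bijection from the permutations of that message to these arrangements. Hence $\Pi_n$ is uniform and independent of $v^*$. For every $\bm\theta$, the vector $(q_1,\dots,q_T)=\bm\theta-v^*$ is then uniform on $\mathbb Z_K^T$ and independent of $\Pi_n$. This proves \eqref{privacy}.

\textit{Download cost.} Order the leaders, and classify the transmitted sets $\G$ by the first leader that they contain. If this is the $i$th leader, then removing it leaves an arbitrary subset of the $V-i$ users other than the first $i$ leaders. By \eqref{length}, the sums in this class have total length
\begin{align}
\sum_{s=0}^{V-i}\binom{V-i}{s}c^sb^{V-s}=b^im^{V-i}=\beta^iL.
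\end{align}
In every round, the $N$ databases therefore send $NL\sum_{i=1}^K\beta^i=LD^*$ bits. This completes the proof of Theorem~\ref{thm1}.

\begin{remark}\label{rem_length}
Each bit in the scheme may be replaced by a packet of any fixed length. This changes neither the queries nor $\FF$, so the upload and the record of cached positions can be made negligible compared with $L$. The number of packets is $m^{K^T}$, which is far above the lower bound $L=\Omega(T)$ from Theorem~\ref{thm2}. We do not determine the shortest message length that attains $D^*$.
\end{remark}

\section{Conclusion}

We determined how much a fixed uncoded cache helps a user who makes many private retrievals of long messages. For all $N$, $K$ and $S$, the optimal normalized download cost converges to $\sum_{k=1}^K(1-S/K)^k/N^{k-1}$ as the number of retrievals grows. For $K\ge2$ and $0<S<K$, this is strictly below the best cost under private side information, so protecting the identity of the cache is a stronger requirement than reuse calls for. Spreading the cache evenly over all messages remains optimal. To gain over a public cache, however, the cached positions must be random, and the scheme must let information about them leak at a positive rate per retrieval. Our converse does not cover coded caches or caches that are rewritten between retrievals. These cases, colluding databases, and the required message length are left open.

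\begin{thebibliography}{99}

\bibitem{chor} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan. Private information retrieval. \emph{Journal of the ACM}, 45(6):965--981, 1998.

\bibitem{sunjafar} H.~Sun and S.~A. Jafar. The capacity of private information retrieval. \emph{IEEE Trans. Inf. Theory}, 63(7):4075--4088, 2017.

\bibitem{tandon} R.~Tandon. The capacity of cache aided private information retrieval. arXiv:1706.07035, 2017.

\bibitem{wbu} Y.-P. Wei, K.~Banawan, and S.~Ulukus. Fundamental limits of cache-aided private information retrieval with unknown and uncoded prefetching. arXiv:1709.01056, 2017.

\bibitem{kadhe} S.~Kadhe, B.~Garcia, A.~Heidarzadeh, S.~El~Rouayheb, and A.~Sprintson. Private information retrieval with side information. \emph{IEEE Trans. Inf. Theory}, 66(4):2032--2043, 2020.

\bibitem{chen} Z.~Chen, Z.~Wang, and S.~A. Jafar. The capacity of $T$-private information retrieval with private side information. arXiv:1709.03022, 2017.

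\bibitem{rssi} A.~Heidarzadeh and A.~Sprintson. The role of reusable and single-use side information in private information retrieval. arXiv:2201.11605, 2022.

\bibitem{weiulukus} Y.-P. Wei and S.~Ulukus. The capacity of private information retrieval with private side information under storage constraints. arXiv:1806.01253, 2018.

\bibitem{online} F.~Kazemi, E.~Karimi, A.~Heidarzadeh, and A.~Sprintson. Single-server single-message online private information retrieval with side information. arXiv:1901.07748, 2019.

\bibitem{isw} Y.~Ishai, E.~Shi, and D.~Wichs. PIR with client-side preprocessing: Information-theoretic constructions and lower bounds. In \emph{CRYPTO}, 2024.

\bibitem{hpy} A.~Hoover, G.~Persiano, and K.~Yeo. Lower bounds for PIR with preprocessing from blackbox cryptography. arXiv:2607.06451, 2026.

\bibitem{man} M.~A. Maddah-Ali and U.~Niesen. Decentralized coded caching attains order-optimal memory-rate tradeoff. \emph{IEEE/ACM Trans. Netw.}, 23(4):1029--1040, 2015.

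\bibitem{yma} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr. The exact rate-memory tradeoff for caching with uncoded prefetching. \emph{IEEE Trans. Inf. Theory}, 64(2):1281--1296, 2018.

\bibitem{wancaire} K.~Wan and G.~Caire. On coded caching with private demands. arXiv:1908.10821, 2019.

\bibitem{kamath} S.~Kamath. Demand private coded caching. arXiv:1909.03324, 2019.

\bibitem{gholami} A.~Gholami, K.~Wan, H.~Sun, M.~Ji, and G.~Caire. Coded caching with private demands and caches. arXiv:2201.11539, 2022.

\bibitem{mupir} X.~Zhang, K.~Wan, H.~Sun, M.~Ji, and G.~Caire. On the fundamental limits of cache-aided multiuser private information retrieval. arXiv:2010.06492, 2020.

\bibitem{fujishige} S.~Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Mathematics of Operations Research}, 5(2):186--196, 1980.

\end{thebibliography}

\end{document}
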